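\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\done}{\ \ \ $\diamondsuit$\medskip}

\title{\bf Stochastic inequalities for single-server loss systems
with bursty input: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the service time distributions for which burstier
input never reduces losses in the $G/GI/1/n$ queue. Burstiness is
measured by the directionally convex order, and service times are
positive with finite mean. For every fixed $n\ge0$, the necessary and
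sufficient condition is that the renewal function of the service time be
concave. Under this condition, Ross's conjecture on losses under doubly
stochastic Poisson input holds for associated stationary intensities,
and for all stationary intensities if $n=0$. For NBU service times it
holds up to one waiting place. With no ageing condition on the service
time, NBUE (NWUE) renewal input has a loss probability not greater (not
smaller) than Poisson input of the same rate.
\end{abstract}

\tableofcontents

\section{Introduction}

The aim of this paper is to find out when a burstier arrival stream makes
a single-server queue with $n$ waiting places lose more customers. It is
natural, in dimensioning a buffer, to assume that it always does. This is
known to be wrong for some service time distributions. We determine
exactly the distributions for which it is right.

Our starting point is the work of Abramov \cite{A1,A2}. There the number
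of losses during a busy period of the $GI/GI/1/n$ queue is compared with
a branching process when the interarrival and service times belong to
opposite ageing classes, for instance NBU and NWU. Those inequalities
require renewal input, and the ageing assumptions serve as sufficient
conditions. Here the input is an arbitrary point process, and we look for
the precise property of the service time that allows inputs to be
compared.

The question goes back to Ross \cite{Ross}. He conjectured that replacing
Poisson input by doubly stochastic Poisson input of the same rate
increases the mean delay and, if the waiting room is finite, the fraction
of lost customers. The statement on delay holds for every service time
distribution \cite{Ro81}, and it has led to an extensive theory based on
directional convexity \cite{Ro86,MeS,BR,MR,BY}. The statement on losses
was disproved by Heyman \cite{Hey}; see also Niu \cite{Niu}. The positive
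results known to us concern systems without waiting places or with
exponential service \cite{FR,Niu,CP,CCPS}, the batch size in the
$M^X/GI/1/n$ queue \cite{MiS}, and buffers that bound the amount of work
and accept parts of customers \cite{SI}. With general service times and a
bound on the number of customers, the difficulty is that one extra
arrival can change the timing of all later services.

We use the following notation. Service times $\chi,\chi_1,\chi_2,\ldots$
are independent of each other and of the input. Their distribution
function $B$ always satisfies $B(0)=0$ and has finite mean $1/\mu$. We
put $\overline B=1-B$, and
\[
H(t)=\sum_{k\ge1}\PP[\chi_1+\dots+\chi_k\le t]
\]
is the renewal function. The letters $B$ and $H$ also denote the
corresponding measures. The system holds at most $K=n+1$ customers and is
initially empty. Simultaneous arrivals are treated one at a time, after
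any departure at the same instant. ``Increasing'' means nondecreasing.
For the classes DHR, NBU, NWU, NBUE, NWUE and for the stochastic and
increasing convex orders $\le_{st}$, $\le_{icx}$, see \cite{MuS}.

A \emph{finite input} $\omega$ is a finite sum of unit masses $\delta_t$,
one for each arrival. It has $|\omega|$ customers, of whom $R_n(\omega)$
are lost. For a stationary point process $N$ of rate
$\lambda\in(0,\infty)$, the loss probability is
\begin{equation}\label{pn}
p_n(N)=\lim_{T\to\infty}\frac{\E[R_n(N|_{[0,T)})]}{\lambda T}.
\end{equation}
(The limit exists; see Section \ref{s:mon}.) A function on
$\mathbb{Z}_+^d$ is \emph{directionally convex} if all its second
differences, pure and mixed, are nonnegative. We write $N\le_{dcx}N'$,
and call $N'$ burstier than $N$, if
\[
\E[g(N(I_1),\ldots,N(I_d))]\le\E[g(N'(I_1),\ldots,N'(I_d))]
\]
for all disjoint bounded intervals $I_1,\ldots,I_d$ and all directionally
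convex $g$ for which the expectations exist. Such processes have the same
mean measure. Many examples are given in \cite{BY}.

The main result is that, for each fixed $n\ge0$, the implication
\begin{equation}\label{main}
N\le_{dcx}N'\quad\Longrightarrow\quad p_n(N)\le p_n(N')
\end{equation}
holds for all stationary inputs \emph{if and only if $H$ is concave}. In
that case the numbers of losses in every bounded interval are ordered in
the increasing convex sense. The condition does not depend on $n$, and it
lies strictly between DHR and NWU. Thus \eqref{main} holds for all
mixtures of exponential distributions and for gamma and Weibull
distributions with shape parameter at most one. It fails, at every buffer
size, for every NBU distribution other than the exponential.

The proof has two steps. We first show that the distribution of the
number of losses does not change when the input is reversed in time. This
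gives a formula for the cost of one extra customer, valid for all $B$. We
then find a class of functions that contains this cost and is preserved
by the evolution of the queue when $H$ is concave.

As a consequence, let $N$ be doubly stochastic Poisson with stationary
intensity $\Lambda(t)$ of mean $\lambda$, and let $\pi_n(\lambda)$ be the
loss probability of the $M/B/1/n$ queue with arrival rate $\lambda$. If
$H$ is concave and $\Lambda$ is associated, then
\begin{equation}\label{two}
\pi_n(\lambda)\le p_n(N)\le
\frac1\lambda\E\big[\Lambda(0)\,\pi_n(\Lambda(0))\big].
\end{equation}
Association is not needed for the upper bound. It is not needed for the
lower bound if $n=0$ or if $B$ is exponential; whether it can be dropped
in the remaining cases is not settled here. If $B$ is NBU, we obtain
$\pi_{n+1}(\lambda)\le p_n(N)$ for every stationary intensity. So, for
NBU service, a fluctuating intensity never helps more than one additional
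waiting place would.

The main theorem is proved in Section \ref{s:main}. Section \ref{s:cox}
deals with doubly stochastic input and NBU service times. Section
\ref{s:ren} returns to the renewal input of \cite{A2} and compares it
with Poisson input, with no ageing assumption on the service time.

\section{Stochastic inequalities for $G/GI/1/n$ queues}\label{s:main}

\begin{thm}\label{t:main}
Let $n\ge0$ be fixed. The following statements are equivalent.
\begin{itemize}
\item[(i)] $H$ is concave on $[0,\infty)$.
\item[(ii)] For every increasing convex $\phi$, the function
$F(\omega)=\E[\phi(R_n(\omega))]$ satisfies
\begin{equation}\label{sm}
F(\omega+\delta_x+\delta_y)-F(\omega+\delta_x)\ge
F(\omega+\delta_y)-F(\omega)
\end{equation}
for all finite inputs $\omega$ and all real $x,y$.
\item[(iii)] If $N\le_{dcx}N'$ are point processes on a bounded interval
with finite mean number of points, then $R_n(N)\le_{icx}R_n(N')$.
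\item[(iv)] If $N\le_{dcx}N'$ are stationary point processes of finite
positive rate, then $p_n(N)\le p_n(N')$.
\end{itemize}
\end{thm}

The proof occupies the four subsections below. In the first two, $B$ is
arbitrary.

\subsection{Time reversal}

Let $\omega^*$ be the image of $\omega$ under $t\mapsto-t$. The next
lemma is an analogue, for loss systems, of the reversibility of
production lines \cite{Muth}.

\begin{lem}\label{l:rev}
$R_n(\omega)$ and $R_n(\omega^*)$ have the same distribution.
\end{lem}

\textit{Proof}. Give the $k$th \emph{admitted} customer the service time
$\chi_k$. We claim that at least $m$ customers are admitted if and only
if one can select $m$ customers of $\omega$ whose arrival times
$s_1\le\dots\le s_m$ satisfy
\begin{equation}\label{crit}
s_i+\chi_i+\dots+\chi_k\le s_{k+K}\qquad(1\le i\le k\le m-K).
\end{equation}
If the admitted customers arrive at $\sigma_1\le\sigma_2\le\ldots$, the
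$k$th of them departs at
\[
D_k=\max_{i\le k}(\sigma_i+\chi_i+\dots+\chi_k).
\]
The $k$th admitted customer is the first customer after the $(k-1)$st
admitted one to arrive at or after $D_{k-K}$, this condition being void
for $k\le K$. Hence the admitted customers satisfy \eqref{crit}.

Conversely, take a selection satisfying \eqref{crit}. Suppose that, for
all $i<k$, the $i$th admitted customer stands no later in the order of
arrival than the $i$th selected one. Then $D_{k-K}\le s_k$ if $k>K$, so
the same is true for $i=k$. The claim follows by induction.

For fixed $m$, the system \eqref{crit} is unchanged when $s_i$ is
replaced by $-s_{m+1-i}$ and $\chi_k$ by $\chi_{m-K+1-k}$. The
probability of at least $m$ admissions is therefore the same for $\omega$
and $\omega^*$. \done

Criterion \eqref{crit} has two further consequences. The number of losses
is increasing in the service times. Also, if $B$ is continuous, the
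distribution of $R_n(\omega)$ depends continuously on the arrival times.

\subsection{Monotonicity}\label{s:mon}

The state of the system is $(l,0)$ if it is empty and $l$ customers have
been lost so far. It is $(l,j,r)$ if instead $j\in\{1,\ldots,K\}$
customers are present and the residual service time is $r>0$. An arrival
acts on functions of the state by the operator
\[
\J g(l,0)=\E[g(l,1,\chi)],\qquad
\J g(l,j,r)=\begin{cases}g(l,j+1,r),&j<K,\\ g(l+1,K,r),&j=K.\end{cases}
\]
Fix an increasing convex $\phi$ and a finite input $\omega$ on
$[0,\infty)$. Let $V(z)$ be the expectation of $\phi$ of the final number
of losses, when the state at time $0$ is $z$ and $\omega$ is still to
come. Then
\[
\Delta=\J V-V
\]
is the cost of one extra customer at time $0$.

\begin{lem}\label{l:cost}
The function $\Delta$ is nonnegative and increasing in each of $l$, $j$
and $r$. Moreover, $\Delta(l,0)\le\Delta(l,1,r)$.
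\end{lem}

\textit{Proof}. Run a second, initially empty, system with input
$\omega^*$. For $w\ge0$, observe it at time $-w$, after all events of
that instant. Let $q(w)$ be the number of customers in it and $b(w)$ the
number it has lost. By Lemma \ref{l:rev}, for every $i\ge0$,
\begin{equation}\label{batch}
R_n\big(\omega|_{[w,\infty)}+i\delta_w\big)=_{st}b(w)+(q(w)+i-K)^+.
\end{equation}
Put
\[
a(w)=\omega[0,w),\qquad c(w)=a(w)+(q(w)-1)^+.
\]
The sum $b(w)+c(w)$ equals $|\omega|$ minus the number of services begun
in the second system by time $-w$. So $b+c$ is increasing in $w$. Since
$b$ is decreasing, $c$ is increasing too.

Start the original system in $(l,j,r)$. Before time $r$ it loses
$(j+a(r)-K)^+$ customers. The departure at time $r$ leaves
$i=\min(j+a(r),K)-1$ customers, none of whom has received any service.
The later losses are thus given by \eqref{batch} with $w=r$. Considering
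the cases $j+a(r)\ge K$ and $j+a(r)<K$ separately, we find that the final
number of losses is distributed as
\begin{equation}\label{final}
l+b(r)+(j+c(r)-K)^+.
\end{equation}
An extra arrival at time $0$ replaces $j$ by $j+1$ in \eqref{final}. This
is also true for $j=K$, where it is the same as replacing $l$ by $l+1$.
Writing $\phi'(k)=\phi(k+1)-\phi(k)$, we get
\begin{equation}\label{delta}
\begin{aligned}
\Delta(l,j,r)&=\E\big[\phi'(l+b(r)+c(r)+j-K);\ j+c(r)\ge K\big],\\
\Delta(l,0)&=\E\big[\phi'(l+b(0));\ q(0)=K\big],
\end{aligned}
\end{equation}
where the second line comes from \eqref{batch} with $w=0$ and $i=0,1$.
Since $\phi'$ is nonnegative and increasing, the first assertion follows.
On the event $\{q(0)=K\}$ we have $c(0)=K-1$. Therefore $1+c(r)\ge K$ and
$b(r)+c(r)+1-K\ge b(0)$ there, which gives the second assertion. \done

Notice also that
\[
b(0)-b(r)\le(q(r)+a(r)-K)^+\le(j+c(r)-K)^+.
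\]
By \eqref{final}, the expected number of future losses is thus smallest
when the system starts empty. Hence the numerator in \eqref{pn} is
superadditive in $T$, and the limit exists.

\subsection{Sufficiency}\label{s:suf}

For $a\ge0$ define on $(0,\infty)$ the measure
$B_a(\mathrm{d}x)=\PP[\chi-a\in\mathrm{d}x]$, of total mass
$\overline B(a)$, and put
\begin{equation}\label{eta}
\eta_a=\overline B(a)H-B_a-B_a*H.
\end{equation}
The following lemma is where concavity enters.

\begin{lem}\label{l:ren}
Let $H$ be concave. Let $g$ be a bounded measurable function on
$(0,\infty)$ such that $\E[g(\chi)]\ge0$ and $\E[g(r+\chi)]\ge g(r)$ for
all $r>0$. Then
\[
\E[g(\chi-a);\ \chi>a]\ge0\qquad\text{for all }a\ge0.
\]
\end{lem}

\textit{Proof}. Since $H(0+)=0$, the measure $H$ has a decreasing density
$u$. Splitting the renewal equation according to whether the first
renewal comes after $a$, we have for $x>0$
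\[
u(a+x)\dd x=(B_a+B_a*H)(\mathrm{d}x)+\E[u(x+a-\chi);\ \chi\le a]\dd x.
\]
So $\eta_a$ has the density
\[
\E\big[u(x+(a-\chi)^+)\big]-u(x+a).
\]
It lies between $0$ and $u(x)-u(x+a)$. Hence $\eta_a$ is a nonnegative
measure of mass at most $H(a)$. From \eqref{eta} and $H-H*B=B$ we obtain
$\eta_a-\eta_a*B=\overline B(a)B-B_a$. Therefore
\[
\int g\dd B_a=\overline B(a)\E[g(\chi)]
+\int\big(\E[g(r+\chi)]-g(r)\big)\,\eta_a(\mathrm{d}r),
\]
and both terms are nonnegative. \done

Let $\T_tg(z)$ be the expected value of $g$ after a time $t$ without
arrivals, starting from $z$. Let $\C$ be the class of measurable
functions $g$ of the state, bounded for each fixed $l$, such that
\begin{itemize}
\item[(C1)] $g$ is increasing in $l$;
\item[(C2)] $g(l,j+1,r)\ge g(l,j,r)$ for $1\le j<K$;
\item[(C3)] $\E[g(l,1,\chi)]\ge g(l,0)$;
\item[(C4)] $\E[g(l,j,r+\chi)]\ge g(l,j,r)$ for $1\le j\le K$.
\end{itemize}
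Lemma \ref{l:cost} shows that $\Delta\in\C$. By (C1)--(C3), $\J g\ge g$
for every $g\in\C$.

\begin{lem}\label{l:cone}
If $H$ is concave, then $\J$ and all $\T_t$ map $\C$ into itself.
\end{lem}

\textit{Proof}. Let $g\in\C$. The function $\J g$ inherits (C1) and (C4)
directly. It satisfies (C2) and (C3) because
\begin{align*}
\J g(l,j+1,r)&\ge g(l,j+1,r)=\J g(l,j,r),\\
\E[\J g(l,1,\chi)]&\ge\E[g(l,1,\chi)]=\J g(l,0).
\end{align*}

Now let $h=\T_tg$. Without arrivals $l$ does not change, so (C1) holds,
and we omit $l$ from the notation. We have $h(0)=g(0)$. For $r>t$ we have
$h(j,r)=g(j,r-t)$, so (C2) and (C4) hold at such $r$. For $r\le t$,
\begin{equation}\label{rec}
h(1,r)=g(0),\qquad h(j,r)=\E[h(j-1,r+\chi)]\quad(j\ge2).
\end{equation}
By (C3) and (C4), Lemma \ref{l:ren} applies to $g(1,\cdot)-g(0)$. For
$0\le r\le t$ and $a=t-r$ it gives
\begin{equation}\label{key}
\E[h(1,r+\chi)]-g(0)=\E[g(1,\chi-a)-g(0);\ \chi>a]\ge0.
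\end{equation}
For $r=0$ this is (C3). For $0<r\le t$ it is (C4) with $j=1$ and, by
\eqref{rec}, also (C2) with $j=1$.

Suppose that $j\ge2$ and that $h(j,\cdot)\ge h(j-1,\cdot)$ has been
proved. For $r\le t$,
\[
\E[h(j,r+\chi)]\ge\E[h(j-1,r+\chi)]=h(j,r).
\]
This is (C4) for $j$. If $j<K$, the left side equals $h(j+1,r)$, so it is
also (C2) for $j$. Induction completes the proof. \done

\textit{Proof that} (i) \textit{implies} (ii), (iii) \textit{and} (iv).
Inequality \eqref{sm} is symmetric in $x$ and $y$, so let $x\le y$. Let
$Z$ be the state at time $x$ produced by $\omega|_{(-\infty,x)}$. Let
$\mathcal P$ be the finite product of operators $\T_t$ and $\J$ that
describes the evolution from $x$ to $y$ under $\omega|_{[x,y)}$. Let
$\Delta$ be the cost of an extra customer at time $y$ when
$\omega|_{[y,\infty)}$ is still to come. The left and right sides of
\eqref{sm} are, respectively,
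\[
\E[\J\mathcal P\Delta(Z)]\qquad\text{and}\qquad\E[\mathcal P\Delta(Z)].
\]
By Lemma \ref{l:cone}, $\mathcal P\Delta\in\C$. Hence
$\J\mathcal P\Delta\ge\mathcal P\Delta$, which proves (ii).

For (iii) it is enough to take $\phi(l)=(l-k)^+$ with an integer $k\ge0$.
Then $0\le F(\omega)\le|\omega|$. Since $H$ is continuous, so is $B$, and
$F$ is continuous in the arrival times. Divide the interval into $d$
equal cells, with left ends $t_1,\ldots,t_d$, and move every point of $N$
and $N'$ to the left end of its cell. By \eqref{sm}, the function
$(k_1,\ldots,k_d)\mapsto F(\sum k_i\delta_{t_i})$ is directionally
convex. So its expectations for the two modified inputs are ordered.
Letting $d\to\infty$ and using dominated convergence, we get
$\E[F(N)]\le\E[F(N')]$.

Finally, (iii) implies (iv) by \eqref{pn}. \done

\subsection{Necessity}

In this subsection $F(\omega)=\E[R_n(\omega)]$. To complete the proof of
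Theorem \ref{t:main}, we show that (iv) implies \eqref{sm} for this $F$,
and that \eqref{sm} for this $F$ implies (i).

\medskip
\textit{Step 1}. Suppose that \eqref{sm} fails for some $\omega,x,y$. We
may assume that all these points lie in $[0,v]$. Put $m=|\omega|+2$. For
$D>v$, place independent blocks of arrivals at the times $U+kD$,
$k\in\mathbb Z$, where $U$ is uniform on $[0,D]$. In $N$, each block is a
translate of $\omega+\delta_x$ or $\omega+\delta_y$, with equal
probabilities. In $N'$, it is a translate of $\omega$ or
$\omega+\delta_x+\delta_y$, with equal probabilities. Both processes are
stationary. Replacing one block at a time shows that $N\le_{dcx}N'$.

A block arriving at an empty system has strictly greater mean loss in $N$
than in $N'$. If a block finds the system nonempty, the server has worked
throughout the preceding gap of length $D-v$. A block brings mean work at
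most $m/\mu$, so the expected fraction of such blocks is at most
$m/(\mu(D-v))$. Each of them loses at most $m$ customers. Hence
$p_n(N)>p_n(N')$ for large $D$, and (iv) fails.

\medskip
\textit{Step 2}. Assume \eqref{sm}. Fix $a>0$ and $0<t<y$. Let $\omega_m$
consist of $K$ customers at each of the times $it/m$, $0\le i\le m$.
After the arrivals at $t$ the system is full. A customer arriving at $y$
is therefore lost exactly when there is no departure in $(t,y]$. By
\eqref{sm} with $x=-a$, this event is at least as likely under
$\omega_m+\delta_{-a}$ as under $\omega_m$.

Let $\Sigma=\{\chi_1,\chi_1+\chi_2,\ldots\}$. Let $\Sigma'$ be the delayed
renewal process whose first point has distribution $B_a+B(a)B$ and whose
later intervals have distribution $B$. Each idle period within $[0,t]$
lasts at most $t/m$. So, as $m\to\infty$, the first departure after $t$
converges to the first point after $t$ of $\Sigma$ under $\omega_m$, and
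of $\Sigma'$ under $\omega_m+\delta_{-a}$, provided that $t$ is not
itself such a point. For $t,y$ outside a countable set we obtain
\[
\PP[\Sigma'\cap(t,y]\ne\emptyset]\le\PP[\Sigma\cap(t,y]\ne\emptyset].
\]
Summing over the cells of finer and finer partitions shows that the mean
measure of $\Sigma'$ is at most that of $\Sigma$. That is,
$B_a+B_a*H+B(a)H\le H$, or $\eta_a\ge0$. On the other hand, \eqref{eta}
gives, for every $t\ge0$,
\begin{align*}
\overline B(a)+\eta_a(0,t]
&=\overline B(a+t)+\int_{(0,t]}\overline B(a+t-s)\,H(\mathrm{d}s)\\
&=\PP[\Sigma\cap(t,t+a]=\emptyset].
\end{align*}
Thus the last probability is increasing in $t$ for every $a>0$. This
property is known to imply concavity (cf.\ \cite{SZ}). Indeed, for $v>0$,
\[
H(t+v)-H(t)=\lim_{k\to\infty}\sum_{i=0}^{k-1}
\PP\Big[\Sigma\cap\Big(t+\frac{iv}k,\,t+\frac{(i+1)v}k\Big]\ne\emptyset\Big]
\]
is decreasing in $t$. So $H$ is midpoint concave and, being monotone, is
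concave. Theorem \ref{t:main} is proved. \done

\begin{cor}\label{c:age}
For the statements of Theorem \ref{t:main} to hold, it is sufficient but
not necessary that $B$ be DHR. It is necessary but not sufficient that
$B$ be NWU.
\end{cor}

\textit{Proof}. Brown \cite{Br} proved that a DHR distribution has a
concave renewal function, and Yu \cite{Yu} showed that the converse is
false. If $H$ is concave, apply \eqref{sm} with $n=0$, $\phi(l)=l$,
$\omega=\delta_0$, $x=-a<0$ and $y>0$. It reads
\[
\overline B(a+y)+B(a)\overline B(y)\ge\overline B(y),
\]
which is the NWU property.

Finally, let the hazard rate be $1$ on the intervals $[2k,2k+1)$,
$k\ge0$, and $0$ elsewhere. Its integral over an interval of given length
is greatest when the interval starts at $0$, so $B$ is NWU. The density
of $B$ jumps upwards at $2$, and the renewal density differs from it by a
continuous function. Hence $H$ is not concave. \done

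\section{Inequalities for doubly stochastic Poisson input}\label{s:cox}

Let $\Lambda(t)$ be a nonnegative measurable stationary process with mean
$\lambda\in(0,\infty)$. Fix $T>0$, and let $R_n[\Lambda]$ be the number
of losses for the doubly stochastic Poisson input with intensity
$\Lambda$ on $[0,T)$. In particular, $R_n[\lambda]$ refers to Poisson
input, and $R_n[\Lambda(0)]$ to an intensity frozen at its initial value.

We call $\Lambda$ \emph{associated} if any two bounded increasing
functions of its integrals over finitely many disjoint intervals have
nonnegative covariance. Examples are Poisson shot noise with a
nonnegative response function and the intensities in Theorem
\ref{t:cox}(c).

Take $\phi(l)=(l-k)^+$, and divide $[0,T)$ into $d$ cells as in Section
\ref{s:suf}. Put
\[
G(\theta_1,\ldots,\theta_d)=\E\Big[F\Big(\sum_i\xi_i\delta_{t_i}\Big)\Big],
\]
where the $\xi_i$ are independent Poisson variables with means
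$\theta_i$. Let $\Theta_i$ be the integral of $\Lambda$ over the $i$th
cell. If $F$ is continuous in the arrival times, then
\begin{equation}\label{disc}
\E[\phi(R_n[\Lambda])]=\lim_{d\to\infty}\E[G(\Theta)].
\end{equation}
Differentiating the Poisson probabilities shows that $\partial_iG$ and
$\partial_i\partial_jG$ are the expected first and second differences of
$F$ at $t_i$ and $t_j$. By \eqref{delta}, $0\le\partial_iG\le1$. If $H$
is concave, then $\partial_i\partial_jG\ge0$ for all $i,j$, by Theorem
\ref{t:main}.

\subsection{Service times with a concave renewal function}

\begin{thm}\label{t:cox}
Let $H$ be concave and $n\ge0$.
\begin{itemize}
\item[(a)] For every $\Lambda$, $R_n[\Lambda]\le_{icx}R_n[\Lambda(0)]$.
\item[(b)] If $\Lambda$ is associated, then
$R_n[\lambda]\le_{icx}R_n[\Lambda]$.
\item[(c)] Let $\Lambda(t)$ be an increasing function of a stationary
irreducible birth-and-death process $X(t)$ with finitely many states. Put
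$\Lambda_\gamma(t)=\Lambda(\gamma t)$. Then
$R_n[\Lambda_{\gamma'}]\le_{icx}R_n[\Lambda_\gamma]$ for
$0<\gamma<\gamma'$.
\item[(d)] For every $\Lambda$, $\E[R_0[\lambda]]\le\E[R_0[\Lambda]]$.
\end{itemize}
\end{thm}

Once Theorem \ref{t:main} is available, parts (a)--(c) follow by
arguments developed for the infinite waiting room in \cite{Ro86,MR,BR}.
We include them for completeness. They use Lorentz's inequality
\cite{MuS}: if $g$ is continuous and supermodular and $Y_1,\ldots,Y_d$
are identically distributed, then
$\E[g(Y_1,\ldots,Y_d)]\le\E[g(Y_1,\ldots,Y_1)]$. In our applications $g$
has at most linear growth and $Y_1$ is integrable.

\medskip
\textit{Proof}. (a) The function $G$ is supermodular and is convex along
the diagonal. The inequalities of Lorentz and Jensen give
\[
\E[G(\Theta)]\le\E[G(\Theta_1,\ldots,\Theta_1)]
\le\E\big[G(\Lambda(0)T/d,\ldots,\Lambda(0)T/d)\big].
\]
Now apply \eqref{disc}.

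(b) Put $\Theta^s=(1-s)\E[\Theta]+s\Theta$ for $0\le s\le1$. Each
$\partial_iG$ is bounded and increasing, so
\[
\frac{\mathrm{d}}{\mathrm{d}s}\E[G(\Theta^s)]
=\sum_i\mathrm{Cov}\big(\Theta_i,\partial_iG(\Theta^s)\big)\ge0.
\]
Hence $G(\E[\Theta])\le\E[G(\Theta)]$.

(c) Approximate the $\Theta_i$ by Riemann sums. It then suffices to show
that, for supermodular $g$, the expectation of
$g(X(s_1),\ldots,X(s_m))$ decreases when one gap $s=s_{k+1}-s_k$ is
increased to $s+v$ and the other gaps are kept.

Let $\Gamma(i,j)$ be the conditional expectation given $X(s_k)=i$ and
$X(s_{k+1})=j$. It does not depend on the gap. Given these two values,
the past and the future are independent. Since $X$ is reversible and
stochastically monotone, they can be constructed to increase with $i$ and
$j$ respectively. So $\Gamma$ is supermodular. Up to functions of one
variable, it is a nonnegative combination of the indicators of
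$\{i\ge\alpha,\ j\ge\beta\}$. The function
$\psi(i)=\PP[X(s)\ge\beta\mid X(0)=i]$ is increasing. By Lorentz's
inequality,
\begin{align*}
\PP[X(0)\ge\alpha,\ X(s+v)\ge\beta]&=\E[\psi(X(v));\ X(0)\ge\alpha]\\
&\le\E[\psi(X(0));\ X(0)\ge\alpha]\\
&=\PP[X(0)\ge\alpha,\ X(s)\ge\beta],
\end{align*}
as required.

(d) Let $n=0$ and $\phi(l)=l$. For $I\subset\{1,\ldots,d\}$ and $j\in I$,
let $e_j^I$ be the probability that the customer at $t_j$ is admitted
when the input is $\sum_{i\in I}\delta_{t_i}$. Just after an arrival,
exactly one customer is in service. Hence
\begin{equation}\label{tri}
\sum_{i\in I,\ i\le j}e_i^I\,\overline B(t_j-t_i)=1\qquad(j\in I),
\end{equation}
and this triangular system determines the $e^I_j$. For $i<j$ put
\[
f_{ij}=e_j^{\{i+1,\ldots,d\}}-e_j^{\{i,\ldots,d\}}.
\]
By \eqref{sm}, $f_{ij}\ge0$. By \eqref{crit}, an extra customer does not
reduce the number of admissions, so $\sum_jf_{ij}\le1$. Subtracting two
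instances of \eqref{tri} gives
\[
\overline B(t_j-t_i)=\sum_{i<k\le j}f_{ik}\,\overline B(t_j-t_k).
\]
Thus the killed Markov chain with transition probabilities $f_{ij}$,
started at $i$, visits $j\ge i$ with probability $\overline B(t_j-t_i)$.
(In Kingman's terminology \cite{Ki}, $\overline B$ is a $p$-function.)

Start the chain from the measure $(e_i^{\{1,\ldots,d\}})$, and let
$\kappa(S)$ be the measure of the paths whose set of visited states is
$S$. By \eqref{tri}, the paths that visit any given $j$ have measure $1$.
Decomposing them at the first visit to $I$, we see that the measures of
the paths that first enter $I$ at $i$ solve \eqref{tri}. They therefore
equal $e_i^I$, and the mean number of admissions is
$\sum_{S\cap I\ne\emptyset}\kappa(S)$. For $n=0$, repeated arrivals at
one instant do not affect admissions. Consequently
\[
G(\theta)=\sum_i\theta_i
-\sum_S\kappa(S)\Big(1-\exp\Big(-\sum_{i\in S}\theta_i\Big)\Big).
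\]
This function is convex, and (d) follows from Jensen's inequality and
\eqref{disc}. \done

Taking expectations in (a) and (b), dividing by $\lambda T$ and letting
$T\to\infty$, we obtain the two-sided inequality \eqref{two}.

\subsection{NBU service times}

A distribution that is both NBU and NWU is exponential. By Corollary
\ref{c:age}, implication \eqref{main} therefore fails for every other NBU
distribution. One additional waiting place restores it.

\begin{thm}\label{t:nbu}
Let $B$ be NBU and $n\ge0$. For $N\le_{dcx}N'$ as in Theorem
\ref{t:main}(iii), and for every stationary intensity $\Lambda$ of mean
$\lambda$,
\[
R_{n+1}(N)\le_{icx}R_n(N'),\qquad R_{n+1}[\lambda]\le_{icx}R_n[\Lambda].
\]
If $B$ is exponential, $R_{n+1}$ may be replaced by $R_n$.
\end{thm}

\textit{Proof}. Consider an auxiliary system with $K$ places. At each
epoch of an independent stationary renewal process with interval
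distribution $B$, the first customer in line, if any, is removed. Let
$R^\circ(\omega)$ be its number of losses. We first show that
\begin{equation}\label{sand}
R_{n+1}(\omega)\le_{st}R^\circ(\omega)\le_{st}R_n(\omega).
\end{equation}

Let $\chi_k'$ be the time that the $k$th admitted customer of the
auxiliary system spends at the head of the line. Given the history up to
the moment the customer gets there, $\chi_k'$ is a residual lifetime of
$B$ at a known age. By the NBU property it is conditionally
stochastically smaller than $\chi$. Successive quantile couplings give
independent $\chi_k\ge\chi_k'$ with distribution $B$. Losses increase
with the service times, so the right inequality in \eqref{sand} follows.
For exponential $B$ it is an equality in distribution.

For the left inequality, let the $k$th admitted customer of the auxiliary
system arrive at $s_k$ and be removed at $\beta_k$. This time let
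$\chi_k$ be the length of the renewal interval that starts at $\beta_k$,
and continue the sequence with the subsequent intervals. The $\beta_k$
are strictly increasing renewal epochs and are stopping times. So the
$\chi_k$ are independent with distribution $B$. Moreover,
\[
s_i+\chi_i+\dots+\chi_k\le\beta_{k+1}\le s_{k+K+1}.
\]
This is \eqref{crit} with $K+1$ in place of $K$, and \eqref{sand} is
proved.

Now fix the renewal epochs. Join each customer to the first $K$ epochs
after its arrival. The auxiliary system gives each customer the earliest
free one among these, and rejects the customer if none is free. This rule
produces a maximum matching. Indeed, any matching can be rearranged so
that it preserves order, and by induction the $i$th pair chosen by the
rule is then no later in either coordinate than its $i$th pair.

Add $k$ further vertices, each joined to every customer. Then
\[
(R^\circ(\omega)-k)^+=|\omega|-\mathrm{rk}(\omega),
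\]
where $\mathrm{rk}$ is the size of a maximum matching. It is the rank
function of a matroid on the customers \cite{EF}. Let $W_{ij}$ be the
second difference of $|\omega|-\mathrm{rk}(\omega)$ for two distinct new
customers at $t_i$ and $t_j$. It equals $1$ if they are parallel in the
matroid contracted by $\omega$, and $0$ otherwise. Parallelism is
transitive, so $W_{ij}=W_{jm}=1$ implies $W_{im}=1$, even when indices
coincide. Hence the symmetric matrix $(W_{ij})$ is a direct sum of blocks
of ones and a zero block, and is positive semidefinite. (This use of
parallel classes is due to Dughmi, Roughgarden and Yan \cite{DRY}.)

It follows that $F^\circ(\omega)=\E[(R^\circ(\omega)-k)^+]$ satisfies
\eqref{sm}, and that the corresponding function $G^\circ$ is convex.
Also, $F^\circ$ is continuous, because a stationary renewal process has
no fixed atoms. The argument of Section \ref{s:suf} gives
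$R^\circ(N)\le_{icx}R^\circ(N')$. Jensen's inequality and the analogue of
\eqref{disc} give $R^\circ[\lambda]\le_{icx}R^\circ[\Lambda]$. It remains
to apply \eqref{sand}. \done

\section{Further inequalities for the $GI/GI/1/n$ loss system}\label{s:ren}

Lemma \ref{l:cost} holds for every $B$. We now use it to compare renewal
input with Poisson input. Let the interarrival time $\tau$ have
distribution function $A$, with $A(0)=0$ and mean $1/\lambda$. Let
$\tau_e$ have density $\lambda(1-A(x))$. Recall that $A$ is NBUE (NWUE)
if and only if $\tau_e\le_{st}\tau$ ($\tau_e\ge_{st}\tau$).

Loss probabilities of renewal queues with a common load were compared by
Miyazawa \cite{Mi89,Mi90} and by Miyazawa and Shanthikumar \cite{MiS}.
The feature of the next theorem is that $B$ is subject to no ageing
condition.

\subsection{The loss probability}

\begin{thm}\label{t:ren}
Let $p_n$ be the loss probability of the $A/B/1/n$ queue. If $A$ is NBUE
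(NWUE), then for all $n\ge0$
\[
p_n\le\pi_n(\lambda)\qquad\big(p_n\ge\pi_n(\lambda)\big).
\]
\end{thm}

\textit{Proof}. Take $\phi(l)=l$ and omit $l$ from the state. Let $\Pi$
be a Poisson process of rate $\lambda$. Let $\Delta_t$ be the cost
\eqref{delta} averaged over the input $\Pi|_{[0,t)}$. In that formula,
for $r\le t$, the variable $q(r)$ is the $M/B/1/n$ queue length at time
$t-r$, and it is independent of $a(r)$. This queue length converges in
distribution to its stationary version $Q$. Hence $\Delta_t$ converges to
\[
\Delta_\infty(0)=\PP[Q=K],\qquad
\Delta_\infty(j,r)=\PP\big[j+\Pi[0,r)+(Q-1)^+\ge K\big],
\]
with $Q$ independent of $\Pi$. The convergence is uniform in the state,
since for $r>t/2$ both functions lie between $\PP[\Pi[0,t/2)\ge K]$ and
$1$.

We claim that $\T_s\Delta_\infty\le\Delta_\infty$ for all $s$. At the
empty state there is equality. At $(j,r)$ with $r>s$ the claim follows
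from monotonicity in $r$. At $(1,r)$ with $r\le s$ it follows from
$\Delta_\infty(0)\le\Delta_\infty(1,r)$. For $j\ge2$ and $r\le s$,
induction on $j$ and \eqref{batch} give
\begin{align*}
\T_s\Delta_\infty(j,r)&=\E[\T_{s-r}\Delta_\infty(j-1,\chi)]
\le\E[\Delta_\infty(j-1,\chi)]\\
&=\PP[Q+j-1\ge K]\le\Delta_\infty(j,r).
\end{align*}
By the semigroup property, $\psi_z(s)=\T_s\Delta_\infty(z)$ is therefore
decreasing in $s$ for every $z$. It takes values in $[0,1]$.

Let $N$ be the stationary renewal input, independent of $\Pi$. Let $Z_s$
be the state at time $s$ under the input $N|_{[0,s)}$. As $s$ runs from
$0$ to $T$, the input $N|_{[0,s)}+\Pi|_{[s,T)}$ gains the points of $N$
and loses those of $\Pi$, one at a time. Summing the resulting changes,
and using Mecke's formula for the points of $\Pi$, we get
\begin{multline}\label{interp}
\E[R_n(N|_{[0,T)})]-\E[R_n(\Pi|_{[0,T)})]\\
=\E\Big[\int_{[0,T)}\Delta_{T-s}(Z_s)\,
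\big(N(\mathrm{d}s)-\lambda\dd s\big)\Big].
\end{multline}
Replacing $\Delta_{T-s}$ by $\Delta_\infty$ changes the right side by
$o(T)$. Split the integral into interarrival intervals, each including
its right end. Given the state $z$ just after an arrival, the following
interval contributes on average
\[
\E\Big[\psi_z(\tau)-\lambda\int_0^\tau\psi_z(s)\dd s\Big]
=\E[\psi_z(\tau)]-\E[\psi_z(\tau_e)].
\]
This is nonpositive (nonnegative) if $A$ is NBUE (NWUE).

For an interval starting at $s$, truncation at $T$ changes this
contribution by at most $\PP[\tau\ge T-s]+\PP[\tau_e\ge T-s]$. These
errors, and the interval up to the first arrival, have total expectation
$o(T)$. Dividing \eqref{interp} by $\lambda T$ and letting $T\to\infty$
completes the proof. \done

\subsection{Losses per busy period}

As in \cite{A2}, let $L_n$ and $\nu_n$ be the numbers of customers lost
and served during a busy period of the $A/B/1/n$ queue, and let
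$\rho=\lambda/\mu$. Let $L_n^M$ be the number lost during a busy period
of the $M/B/1/n$ queue with the same $\lambda$.

\begin{cor}
Let $\rho\le1$, and let the busy cycle of the $A/B/1/n$ queue have finite
mean. If $A$ is NBUE (NWUE), then
\[
\E[L_n]\le\E[L_n^M]\qquad\big(\E[L_n]\ge\E[L_n^M]\big).
\]
\end{cor}

\textit{Proof}. Let $I$ be the idle period. Following Wolff \cite{W}, we
apply Wald's identity to a busy cycle:
\[
\E[L_n]+\E[\nu_n]=\rho\,\E[\nu_n]+\lambda\E[I].
\]
Since $p_n=\E[L_n]/(\E[L_n]+\E[\nu_n])$, this gives
\[
\E[L_n]=\lambda\E[I]\,\frac{p_n}{1-\rho+\rho p_n},
\]
where the fraction is read as $1$ if $\rho=1$. The idle period is a
residual interarrival time, so $\lambda\E[I]\le1$ ($\lambda\E[I]\ge1$),
with equality for Poisson input. The fraction is increasing in $p_n$, and
Theorem \ref{t:ren} applies. \done

For $\rho=1$ we have $\E[L_n^M]=1$, and the corollary reduces to Wolff's
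inequality \cite{W}.

\end{document}
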